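# A SHORT CONVERGENCE PROOF FOR A STOCHASTIC MINIMAX ALGORITHM

Claude

*Autonomous unpublished manuscript*

## PREFACE

We give a short proof of the Ermoliev–Gaivoronski convergence theorem for minimax problems on compact sets that are convex and Lipschitz in the outer variable but need not be concave in the inner one. The step sizes tend to zero and have infinite sum, and random sampling finds near-maximizers with uniformly positive probability. A single estimate gives convergence to the optimal set in the mean and, under the original summability condition on the steps, with probability 1. An example shows that this condition cannot be weakened.

## 1. Introduction

The purpose of this note is to simplify the proof of Theorem 1 of Ermoliev and Gaivoronski (1982). That theorem concerns the problem

$$\min_{x\in X}F(x),\qquad F(x)=\max_{y\in Y}f(x,y), \tag{1}$$

where $f$ is continuous and is convex in $x$. Ermoliev and Nedeva (1982) proposed to avoid the nonconcave inner problem by comparing one remembered point $y^s$ with a few random points and making a subgradient step for the best of them. See also Ermoliev, Gaivoronski and Nedeva (1985).

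The original proof, which is the simplest earlier one known to us, has four stages. The inner error $F(x^s)-f(x^s,y^s)$ is shown to vanish, first in the mean and then with probability 1. The expected squared distance to the optimal set is then shown, by contradiction, to be small along a subsequence, and by a further argument to stay small. Finally, the third stage is repeated along sample paths.

The proof below establishes none of these intermediate limits. It runs backwards in time and rests on one observation:

> If a near-maximizer has been found recently and $x^{s+1}$ is far from the optimal set, then $x^s$ was farther still.

The conclusion is again of the form "far from the optimal set", so the observation can be iterated. Since $X$ is bounded, it cannot be iterated for long. A distant iterate must therefore be preceded by a long run of unsuccessful samples, and bounding the probability of such a run proves both parts of the theorem at once.

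Several ingredients are borrowed. Ermoliev and Gaivoronski observed that the remembered point deteriorates slowly and that runs of failures are geometrically unlikely. The one-step distance inequality is classical in subgradient optimization. Grouping iterations by the sum of their step sizes is standard in stochastic approximation (Kushner and Clark, 1978; Benaïm, 1999). Deterministic bounds on the time needed to approach the optimal set appear, for instance, in Censor and Zaslavski (2013) and Dwork et al. (2026). These authors argue forwards, proving entry and confinement separately. What we add is the backward step, which merges the two arguments, and the resulting estimate (7). Apart from elementary facts about subgradients and projections, the proof uses only the Borel–Cantelli lemma.

## 2. Algorithm

Fix $x^0\in X$, $y^0\in Y$, a probability measure $P$ on $Y$, and deterministic step sizes $\rho_s\ge0$. Iteration $s$ consists of three operations.

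(i) Draw $N_s\ge1$ points $y^{s,1},\dots,y^{s,N_s}$ with distribution $P$, independently of the past, and put $Y_s=\{y^s,y^{s,1},\dots,y^{s,N_s}\}$.

(ii) Let $y^{s+1}$ maximize $f(x^s,\cdot)$ over $Y_s$.

(iii) Put

$$x^{s+1}=\pi\big[x^s-\rho_s f_x(x^s,y^{s+1})\big], \tag{2}$$

where $\pi$ is the projection on $X$ and $f_x(x,y)$ is a subgradient of $f(\cdot,y)$ at $x$.

All choices are understood to be measurable. We write $F^*$ and $X^*$ for the optimal value and optimal set of (1), $D$ for the diameter of $X$, and

$$w(x)=\min_{z\in X^*}\|x-z\|^2,$$

$$\gamma(\varepsilon)=\inf_{x\in X}P\{y\in Y: f(x,y)\ge F(x)-\varepsilon\},$$

$$\tau(s,\varepsilon)=\max\Big\{\tau:\ 0\le\tau\le s,\ \sum_{k=s-\tau}^{s-1}\rho_k\le\varepsilon\Big\}.$$

**Theorem 1** (Ermoliev and Gaivoronski). *Suppose that*

*(a) $X\subset R^n$ is convex and compact, and $Y\subset R^m$ is compact;*

*(b) $f$ is continuous in $(x,y)$ and convex in $x$, and $\|f_x(x,y)\|\le K$ on $X\times Y$;*

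*(c) $\gamma(\varepsilon)>0$ for every $\varepsilon>0$;*

*(d) $\rho_s\to0$ and $\sum_s\rho_s=\infty$.*

*Then $Ew(x^s)\to0$. If, moreover, there is an $\varepsilon_0>0$ such that*

$$\sum_{s=0}^\infty q^{\tau(s,\varepsilon)}<\infty\qquad\text{for all }0<\varepsilon<\varepsilon_0,\ 0<q<1, \tag{3}$$

*then $w(x^s)\to0$ with probability 1.*

(A bound $K$ exists automatically if $f$ is continuous and convex in $x$ for $x$ in a neighborhood of $X$.)

**Proof**

By (b), the functions $f(\cdot,y)$, and hence $F$, are $K$-Lipschitz on $X$. Since $\|x^{s+1}-x^s\|\le K\rho_s$, step $s$ changes each of them by at most $K^2\rho_s$. Put $v_s=f(x^s,y^{s+1})$.

Fix $\delta>0$. By compactness there is an $\eta>0$ such that, for $x\in X$,

$$w(x)\ge\delta\quad\Longrightarrow\quad F(x)\ge F^*+2\eta. \tag{4}$$

Fix $\varepsilon>0$ with $(1+9K^2)\varepsilon\le\eta$, and with $\varepsilon<\varepsilon_0$ if (3) is assumed.

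**1.** Start at an index from which $\rho_s\le\varepsilon$. Cut the iterations into consecutive blocks $B_1,B_2,\dots$, closing each block as soon as its step sizes sum to more than $\varepsilon$. Each block then has step sum in $(\varepsilon,2\varepsilon]$, and its length $n_j$ tends to infinity because $\rho_s\to0$.

Call a block *good* if it contains an index $k$ with $v_k\ge F(x^k)-\varepsilon$, and *bad* otherwise. We have $v_k\ge f(x^k,y^{k,1})$, where $x^k$ is determined by the past and $y^{k,1}$ is independent of it. So, given the past, index $k$ fails this test with probability at most $1-\gamma(\varepsilon)$, which is less than $q:=1-\gamma(\varepsilon)/2\in(0,1)$. Successive conditioning gives

$$\Pr\{B_j\text{ is bad}\}\le q^{n_j}. \tag{5}$$

If $s$ is the first index after $B_j$, then $\tau(s,\varepsilon)<n_j$. Hence (3) implies $\sum_jq^{n_j}<\infty$.

**2.** We prove the backward step: *if the block preceding that of $s$ is good, then*

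$$w(x^{s+1})\ge\delta\quad\Longrightarrow\quad w(x^s)\ge w(x^{s+1})+\eta\rho_s. \tag{6}$$

Take $k$ in the preceding block with $v_k\ge F(x^k)-\varepsilon$, and note that $\rho_k+\dots+\rho_s\le4\varepsilon$. Since $y^{i+1}\in Y_{i+1}$, we always have $v_{i+1}\ge f(x^{i+1},y^{i+1})\ge v_i-K^2\rho_i$. Therefore

$$v_s\ \ge\ v_k-4K^2\varepsilon\ \ge\ F(x^{s+1})-(1+8K^2)\varepsilon\ \ge\ F^*+\eta+K^2\rho_s,$$

where the last inequality uses (4), the choice of $\varepsilon$, and $\rho_s\le\varepsilon$.

Let $z$ be the point of $X^*$ nearest to $x^s$, and let $g=f_x(x^s,y^{s+1})$. By convexity, $\langle g,x^s-z\rangle\ge v_s-f(z,y^{s+1})\ge v_s-F^*$. As $\pi$ is nonexpansive,

$$w(x^{s+1})\le\|x^s-\rho_sg-z\|^2\le w(x^s)-2\rho_s(v_s-F^*)+K^2\rho_s^2\le w(x^s)-\eta\rho_s,$$

which is (6).

**3.** Choose an integer $M$ with $M\eta\varepsilon>D^2$, and let $j>M+1$. Suppose that $w(x^s)\ge\delta$ for some $s\in B_j$ and that the $M+1$ blocks before $B_j$ are all good. Apply (6) to steps $s-1,s-2,\dots$, down to the first index $r$ of $B_{j-M}$. Each application supplies the hypothesis $w\ge\delta$ for the next. These steps cover $M$ whole blocks, so $w(x^r)\ge M\eta\varepsilon>D^2$, which is impossible. By (5), therefore,

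$$\Pr\Big\{\max_{s\in B_j}w(x^s)\ge\delta\Big\}\ \le\ q^{n_{j-1}}+\dots+q^{n_{j-M-1}}. \tag{7}$$

The right-hand side tends to zero, so $\limsup Ew(x^s)\le\delta$, because $w\le D^2$. Under (3) the right-hand side is summable in $j$, so the Borel–Cantelli lemma gives $\limsup w(x^s)\le\delta$ with probability 1. Taking $\delta=1,\frac12,\frac13,\dots$ proves both assertions. ∎

The proof of Theorem 1 is complete. The next two statements clarify the role of condition (3). The first covers the usual rule $\rho_s=a/(s+1)^b$ with $a>0$ and $0<b\le1$.

**Lemma.** *If $\rho_s\ln s\to0$, then (3) holds.*

**Proof.** Fix $\varepsilon>0$ and $0<q<1$, and put $m_s=\lceil2\ln s/\ln(1/q)\rceil$. For large $s$, the $m_s$ steps before $s$ have sum at most $m_s\max_{k\ge s/2}\rho_k$, which tends to zero. Thus eventually $\tau(s,\varepsilon)\ge m_s$, and $q^{\tau(s,\varepsilon)}\le s^{-2}$. ∎

**Theorem 2.** *Suppose that the step sizes satisfy (d) but not (3). Then there is a problem satisfying (a)–(c) for which, with $N_s=1$, the sequence $w(x^s)$ almost surely fails to tend to zero.*

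**Proof.** Take $\varepsilon$ and $q$ for which the series in (3) diverges. Let

$$X=[-1,1],\qquad Y=\{-1,1\},\qquad f(x,y)=xy,\qquad P\{1\}=q.$$

Then (a)–(c) hold, $F(x)=|x|$ and $X^*=\{0\}$.

Form blocks as above, with $\varepsilon/4$ in place of $\varepsilon$. Two adjacent blocks have step sum at most $\varepsilon$. So if $s$ is preceded by $i$ indices within $B_{j+1}$, then $\tau(s,\varepsilon)\ge n_j+i$. It follows that

$$\sum_{s\in B_{j+1}}q^{\tau(s,\varepsilon)}\le\frac{q^{n_j}}{1-q},$$

and hence $\sum_jq^{n_j}=\infty$. By the second Borel–Cantelli lemma, there are almost surely infinitely many blocks in which every sample equals 1.

Within such a block $y^{s+1}\in\{y^s,1\}$, so $y^{s+1}$ changes at most once. It is therefore constant on a stretch with step sum greater than $\varepsilon/8$. If $x^s\to0$, the projection is eventually inactive, and (2) becomes $x^{s+1}=x^s-\rho_sy^{s+1}$. The iterate then moves by more than $\varepsilon/8$ across each late stretch of this kind, contradicting $x^s\to0$. ∎

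## 3. Application to partially known distribution functions

The algorithm was devised for bounding an expectation $\int g^0\,dH$ when the distribution $H$ on a compact set $Z\subset R^m$ is known only through constraints $\int g^\nu\,dH\le0$, $\nu=1,\dots,l$, with all $g^\nu$ continuous (Ermoliev and Nedeva, 1982). The Lagrangian dual asks for the minimum over $u\ge0$ of

$$F(u)=\max_{z\in Z}f(u,z),\qquad f(u,z)=g^0(z)-\sum_{\nu=1}^lu_\nu g^\nu(z).$$

Restrict $u$ to a convex compact subset $U$ of the nonnegative orthant. Assumptions (a) and (b) then hold, since $f$ is affine in $u$.

Assumption (c) holds whenever the support of $P$ is all of $Z$. Indeed, by uniform continuity, $Z$ can be covered by finitely many nonempty relatively open sets on each of which every $f(u,\cdot)$, $u\in U$, varies by at most $\varepsilon$. For any $u$, one of these sets contains a maximizer. Hence $\gamma(\varepsilon)$ is at least the smallest of their measures, which is positive.

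With such a $P$ and steps satisfying (d), Theorem 1 gives convergence in the mean to the set of minimizers of $F$ on $U$. If also $\rho_s\ln s\to0$, the convergence holds with probability 1.
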